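\documentclass[3p,preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{\bf Theorem}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\newtheorem{example}[thm]{\bf Example}

\def\Rb{\mathbb R}
\def\Ob{\mathbb O}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\z{\mathbf z}
\def\y{\mathbf y}
\def\Cbf{\mathbf C}
\def\Fbf{\mathbf F}
\def\one{\mathbf 1}
\def\Dc{\mathcal D}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sign}}
\def\mds{\medskip}

\begin{document}

\begin{frontmatter}

\title{About the optimality of classification for learning conditional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional Kendall's tau can be estimated by classifying pairs of observations as concordant or discordant. We prove that such a reduction loses nothing when the conditional margins are unrestricted. For every design, copula model and bounded loss, the minimax risk equals that of a classification problem, whose labels are the rank patterns of the observations that share a covariate value. We deduce the sample size required by every continuous dependence measure. If the margins are $L$-Lipschitz in a $p$-dimensional covariate and $N=L^p$, this size is $N^{1-1/k}$, where $k$ is the length of the shortest patterns that determine the measure. Kendall's tau needs $N^{1/2}$ observations, and any measure that is not a function of it needs at least $N^{2/3}$. For the copula itself, we find the minimax rate for every design. With $N$ groups of $k$ observations, it is $1/k+1/\sqrt{k\log(eN)}$. Finally, Kendall's tau remains the only smooth measure that pairs can identify when the conditional laws are confined to an arbitrarily small neighborhood of a known one.
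\end{abstract}

\end{frontmatter}

\section{Introduction}

Kendall's tau, Spearman's rho, Gini's gamma and Blomqvist's beta summarize the copula of two continuous random variables and ignore their margins. See Nelsen~\cite{nelsen}, and~\ref{app:basic} for the few facts we need. Applied to the conditional copula given a covariate $\Z$, the same functionals yield conditional dependence measures (Gijbels et al.~\cite{gijbels2011}). The margins are absent from their definition, but not from their estimation. Every value of $\Z$ comes with its own marginal distributions, and few observations may be available near this value. The existing theory assumes that these margins vary slowly enough to be estimated. All the usual measures can then be treated alike, and a smooth copula that does not depend on $\Z$ can be estimated at the parametric rate~\cite{gijbels2015,portier}.

\mds

Derumigny and Fermanian~\cite{DF} noticed that one of these measures has an additional feature. If $\X_1=(X_{1,1},X_{1,2})$ and $\X_2=(X_{2,1},X_{2,2})$ are independent observations, then
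$$\tau_{1,2|\Z=\z}=\EE[W\mid \Z_1=\Z_2=\z],\qquad W:=\sgn\big\{(X_{2,1}-X_{1,1})(X_{2,2}-X_{1,2})\big\}.$$
Thus, one can match observations with close covariates, keep only the label $W$ of each pair, and run a binary classifier. No margin has to be estimated. See~\cite{DFkernel,DFreg} for related estimators. This raises three questions. Is information lost when the data are replaced by such labels? Can other dependence measures be learned from pairs as well? And how much of the copula can be recovered from larger groups?

\mds

We answer these three questions. The label of a group of $k$ observations is its \emph{pattern}: sort the observations by their first coordinate, and record the ranks of their second coordinate. For $k=2$, the pattern is $W$.
\begin{enumerate}
\item With unrestricted conditional margins, the patterns give exactly the same minimax risks as the full data, in finite samples and for every copula model (Theorem~\ref{thm:equiv}).
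\item The sample size that a dependence measure requires is governed by an integer, its \emph{order}, and we compute the limiting minimax risk between consecutive thresholds (Theorem~\ref{thm:stairs}). The functions of Kendall's tau are the only measures of order two, which is the smallest possible value.
\item We obtain the minimax rate for the whole copula, up to universal constants, for arbitrary group sizes (Theorem~\ref{thm:rate}). In particular, the patterns of length $k$ determine a copula up to an error of exact order $1/k$.
\item The special role of patterns, and hence of Kendall's tau, persists when the conditional laws are smooth and arbitrarily close to each other (Theorem~\ref{thm:local}).
\end{enumerate}

Our problem is a nonparametric version of the incidental parameter problem of Neyman and Scott~\cite{neyman}. For a single sample, rank methods are usually justified by invariance (Hoff~\cite{hoff}) or by asymptotic efficiency in particular models (Segers et al.~\cite{segers}). The Hunt--Stein theorem~\cite[Chapter 8]{lehmann} turns invariance into minimaxity, but its usual forms do not cover the group of increasing maps. Reductions to order-invariant rules have been obtained in other problems: by Yu and Chow~\cite{yu} for the estimation of a cdf, and by Moran et al.~\cite{moran} and Gravin et al.~\cite{gravin} for comparison-based algorithms. Theorem~\ref{thm:equiv} is in that spirit.

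\mds

That the patterns of all lengths determine a copula is a basic fact about permutation limits (Hoppen et al.~\cite{hoppen}; see~\cite{grubel,baringhaus} for statistical applications). The usual sampling argument gives an error $O(k^{-1/2})$ for length $k$. Our estimator of the copula uses polynomial approximation, as Tian et al.~\cite{tian} and Vinayak et al.~\cite{vinayak} do for binomial mixtures, where a rate of the same form appears. Their lower bounds match the moments of two mixing distributions. Here the copula is common to all groups, and $k!$ nonlinear functionals of it have to be matched. Finally, the link between losses with several observations and algebraic level sets is due to Casalaina-Martin et al.~\cite{casalaina}. To the best of our knowledge, the four theorems below are new.

\mds

Section~\ref{sec:pattern} states the equivalence with classification. Section~\ref{sec:sizes} deals with sample sizes and rates. Section~\ref{sec:local} considers small changes of the conditional laws. The proofs are gathered in the appendices.

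\section{Pattern-type approach}
\label{sec:pattern}

We start with the situation that is most favorable to matching, where covariate values are exactly repeated. In this \emph{grouped model}, $k_j\geq 1$ observations are made at the value $\z_j$, for $j=1,\dots,N$. All observations are independent. Those of group $j$ have a copula $C_j$ and continuous margins $F_{j,1}$ and $F_{j,2}$, on which no restriction is made. Denote by $\Cbf$ the list of copulas, by $\Fbf$ the list of margins and by $P_{\Cbf,\Fbf}$ the law of the data.

\mds

The pattern $\sigma_j$ of group $j$ is a permutation of $\{1,\dots,k_j\}$. We write $\pi_k(C)$ for the law of the pattern of $k$ independent draws from a copula $C$. Thus, $(\sigma_1,\dots,\sigma_N)$ has the law $\Pi_\Cbf:=\bigotimes_j\pi_{k_j}(C_j)$. Observing these labels is a classification problem, with $k_j!$ classes at the point $\z_j$.

\begin{thm}
\label{thm:equiv}
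For every $n\geq 1$ and $\delta>0$, there is a probability distribution $\Lambda$ on continuous cdfs with the following property. For every design with $\sum_jk_j\leq n$, there is a Markov kernel $K$ from patterns to datasets such that
\begin{equation}
\sup_{\Cbf}\, d_{TV}\Big(\int P_{\Cbf,\Fbf}\,\Lambda^{\otimes 2N}(d\Fbf),\;K\Pi_\Cbf\Big)\leq\delta .
\label{eq:simul}
\end{equation}
As a consequence, for every set $\mathscr C$ of lists of copulas and every bounded measurable loss $\ell$,
\begin{equation}
\inf_T\sup_{\Cbf\in\mathscr C,\,\Fbf}\EE\big[\ell(T(\mathrm{data}),\Cbf)\big]
=\inf_S\sup_{\Cbf\in\mathscr C}\EE\big[\ell(S(\sigma_1,\dots,\sigma_N),\Cbf)\big],
\label{eq:minimax}
\end{equation}
where $T$ and $S$ range over all randomized procedures.
\end{thm}

\begin{example}[Pairs]
Let $k_j=2$ for all $j$, and assume only that $\z\mapsto\tau_{1,2|\Z=\z}$ belongs to a given class of functions: logit models, trees, neural networks, etc. By~\eqref{eq:minimax}, estimating this function is exactly as difficult as estimating the class probabilities $(1+\tau_{1,2|\Z=\z})/2$ from $N$ independent binary labels. Every minimax procedure for the latter problem is minimax for the former.
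\end{example}

\begin{example}[One group]
With $N=1$, Theorem~\ref{thm:equiv} shows that rank procedures attain the minimax risk in every semiparametric copula model, at every sample size and without any regularity condition.
\end{example}

\begin{rem}
The margins drawn from $\Lambda$ have smooth positive densities on compact intervals, but their shapes are extreme when the groups are large. For pairs, Gaussian margins with unknown means and variances are enough. See the end of~\ref{app:equiv}, and Section~\ref{sec:local}.
\end{rem}

\section{Dependence measures and their sample sizes}
\label{sec:sizes}

In this section, the conditional copula is the same unknown $C$ for all values of the covariate. This ``simplifying assumption'' only makes our lower bounds stronger. A \emph{dependence measure} is any non-constant real functional $\kappa$ of $C$ that is continuous for the uniform norm. Set
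$$\Delta_k(\kappa):=\sup\big\{|\kappa(C)-\kappa(C')|:\pi_k(C)=\pi_k(C')\big\},\qquad
\Delta_k:=\sup\big\{\|C-C'\|_\infty:\pi_k(C)=\pi_k(C')\big\}.$$
Both sequences are nonincreasing. The \emph{order} of $\kappa$ is the smallest $k$ such that $\Delta_k(\kappa)=0$, and is infinite if there is none.

\subsection{The case of continuous covariates}

Consider an iid sample $(\X_i,\Z_i)_{i\leq n}$. The model $\mathcal M(L)$ is defined as follows. The covariate has a density on $[0,1]^p$ that is bounded by $2^p$, the copula $C$ is arbitrary, and the conditional margins are continuous cdfs such that
$$\sup_x\big|F_l(x|\z)-F_l(x|\z')\big|\leq L|\z-\z'|_\infty,\qquad l=1,2.$$
We fix $p$, let $L\geq1$ depend on $n$, and set $N:=L^p$. This is the number of regions in which the margins can be substantially different. Denote
$$R_n(\kappa):=\inf_{\hat\kappa}\sup_{\mathcal M(L)}\EE\,|\hat\kappa-\kappa(C)|.$$

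\begin{thm}
\label{thm:stairs}
Let $\kappa$ be a dependence measure, $k\geq 1$ and $n\to\infty$.
\begin{itemize}
\item[(i)] If $n^k/N^{k-1}\to\infty$, then $\limsup R_n(\kappa)\leq\Delta_k(\kappa)/2$.
\item[(ii)] If $n^{k+1}/N^{k}\to0$, then $\liminf R_n(\kappa)\geq\Delta_k(\kappa)/2$.
\end{itemize}
The same statements hold for the estimation of $C$ in the uniform norm, with $\Delta_k$ instead of $\Delta_k(\kappa)$.
\end{thm}

Therefore, the limiting risk is a step function of $\log n/\log N$, equal to $\Delta_k(\kappa)/2$ on the interval $\big(\frac{k-1}{k},\frac{k}{k+1}\big)$. A measure of order $k$ can be estimated consistently, uniformly over the model, if $n\gg N^{1-1/k}$. It cannot if $n\ll N^{1-1/k}$. A measure of infinite order requires $n\geq N^{1-o(1)}$.

\begin{example}[Kendall's tau]
The law $\pi_1(C)$ is trivial, and $\pi_2(C)$ is in one-to-one correspondence with $\tau(C)$. Hence the measures of order two are exactly the non-constant continuous functions of Kendall's tau. They need $N^{1/2}$ observations, and no other measure can be learned from $o(N^{2/3})$ observations.
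\end{example}

\begin{example}[Orders three and four]
Spearman's rho is a linear function of $\pi_3(C)$. It is not a function of $\tau$, since the ordinal sum of two countermonotone blocks of equal size has $\tau=0$ and $\rho=1/2$. So its order is three. The sign covariance of Bergsma and Dassios~\cite{bergsma} is linear in $\pi_4(C)$ and vanishes only under independence~\cite{chan}. Since some dependent copulas have a uniform $\pi_3$~\cite{kral}, its order is four.
\end{example}

The order should not be confused with the degree of $\kappa$ as a polynomial in $C$ (see~\cite{koike}). Indeed, most linear functionals have an infinite order.

\begin{prop}
\label{prop:linear}
Let $\kappa(C)=\int J\,dC$ be a dependence measure, with $J$ bounded. Its order is finite if and only if $J(u,v)=P(u,v)+J_1(u)+J_2(v)$ almost everywhere, for a polynomial $P$ and some functions $J_1$, $J_2$. In particular, Blomqvist's beta, Gini's gamma and Spearman's footrule have an infinite order.
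\end{prop}

\begin{rem}
Theorem~\ref{thm:stairs} also holds when $\Z$ is uniform on $N\to\infty$ points and the margins are unrestricted: replace cubes by points in the proof. With $p$ binary covariates, the curse of dimensionality is then $2^{p/2}$ for Kendall's tau, $2^{2p/3}$ for Spearman's rho and $2^{p-o(p)}$ for Blomqvist's beta.
\end{rem}

\subsection{The case of the copula itself}

We go back to the grouped model, with $C_1=\dots=C_N=C$. Number the groups so that $k_1\geq\dots\geq k_N$, and define the \emph{resolution} of the design as
$$D:=\max_{1\leq j\leq N}\min\Big\{k_j,\sqrt{k_j\log(ej)}\Big\}.$$

\begin{thm}
\label{thm:rate}
There is a universal constant $A$ such that, for every design,
$$\frac1{60\,D}\leq\inf_{\hat C}\sup_{C,\Fbf}\EE\,\big|(\hat C-C)(\tfrac12,\tfrac12)\big|
\leq\inf_{\hat C}\sup_{C,\Fbf}\EE\,\|\hat C-C\|_\infty\leq\frac AD\,.$$
Moreover, $1/(2\pi k)\leq\Delta_k\leq A/k$ for every $k\geq1$.
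\end{thm}

With $N$ groups of size $k$, the minimax rate for the copula, and for Blomqvist's beta alone, is therefore
$$\frac1k+\frac1{\sqrt{k\log(eN)}}\,.$$
The empirical copula of a single group already attains $k^{-1/2}$. Pooling $N$ groups improves on it by a factor $\sqrt{\log(eN)}$ at most, and by nothing more once $N$ exceeds $e^k$. On the same data with $k\geq 2$, averaging the labels of disjoint pairs estimates Kendall's tau at the rate $(Nk)^{-1/2}$. In the setting of Theorem~\ref{thm:stairs}, the bound on $\Delta_k$ shows that $n=N^{1-\eps}$ observations give an asymptotic error of exact order $\eps$ on the copula.

\begin{rem}
\label{rem:shift}
The upper bound is attained by an explicit linear function of the pattern counts, given in~\eqref{eq:estimator}. The lower bound uses two copulas whose densities are bounded by $2$. It remains valid when both margins are known, up to a group-specific location parameter in the first one.
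\end{rem}

\section{Influence of the size of the changes between groups}
\label{sec:local}

One may suspect that patterns are so prominent only because the margins were allowed to change wildly. Let us now assume that all conditional laws lie in a small neighborhood of a known smooth density. As in the regression model of~\cite{DF}, only the dependence measure is modeled: it takes the same value $\theta$ in all groups, and the copula is otherwise free.

\mds

Fix an integer $r\geq0$. Equip $E:=C^\infty([0,1]^2)$ with the $C^r$ norm, and let $\Dc$ be the set of positive probability densities in $E$. We write $\pi_k(f)$ and $\tau(f)$ for the corresponding functionals of the copula of $f$.

\mds

\noindent{\it Regularity assumption R0:} The functional $\kappa:\Dc\to\Rb$ depends on the copula only. It is continuously Fr\'echet differentiable, and infinitely differentiable on every finite-dimensional affine section of $\Dc$. Its derivative is $\kappa'(f)[v]=\int\varphi_f\,v$, for some integrable function $\varphi_f$.

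\mds

In words, $\kappa$ is smooth and has an influence function. This is the case for all the measures named above, and also for the mutual information.

\begin{thm}
\label{thm:local}
Assume R0. Let $k\geq 1$ and $f_0\in\Dc$ with $\kappa'(f_0)\neq0$. At least one of the following holds.
\begin{itemize}
\item[(a)] There are coefficients $a_\sigma$ such that $\sum_\sigma a_\sigma\,\pi_k(f)(\sigma)$ is not identically zero on $\Dc$, but vanishes at every $f$ close to $f_0$ with $\kappa(f)=\kappa(f_0)$.
\item[(b)] Every neighborhood of $f_0$ carries two finitely supported probability measures $\mu$ and $\mu'$, on whose supports $\kappa$ takes constant values $\theta\neq\theta'$, and such that
$$\int f^{\otimes k}\,\mu(df)=\int f^{\otimes k}\,\mu'(df).$$
\end{itemize}
If $\kappa$ is not a function of Kendall's tau on $\Dc$, then (b) holds with $k=2$ at some $f_0$.
\end{thm}

In case (a), the level set satisfies an estimating equation in the class labels. In case (b), let each group draw its density from $\mu$, or each group from $\mu'$. The two datasets have the same law, whatever the number of groups of size $k$. Then $\theta$ cannot be estimated consistently, and $\kappa$ is not the unique minimizer of the expectation of any loss defined on $k$-tuples. In particular, the method of~\cite{DF} cannot be extended to another smooth measure by choosing another label for the pairs, even a real-valued one that uses the knowledge of $f_0$.

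\section{Conclusion}

When the conditional margins are unrestricted, inference on conditional dependence is equivalent to the classification of rank patterns. The length of the patterns that a measure involves fixes the amount of data it needs, as displayed in Table~\ref{tab:orders}. Kendall's tau is alone at the bottom of this scale.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Target & Order & Required sample size\\
\hline
Kendall's tau and its transforms & $2$ & $N^{1/2}$\\
Spearman's rho & $3$ & $N^{2/3}$\\
Bergsma--Dassios sign covariance & $4$ & $N^{3/4}$\\
Gini's gamma, Spearman's footrule & $\infty$ & $N^{1-o(1)}$\\
Blomqvist's beta or the copula, with a small error $\eps$ & $\infty$ & $N^{1-\Theta(\eps)}$
\end{tabular}
\caption{Sample sizes in the model $\mathcal M(L)$, as $N=L^p\to\infty$.}
\label{tab:orders}
\end{table}

These are worst-case statements. The lower bound of Theorem~\ref{thm:stairs} uses a covariate density that vanishes on part of the cube, and we do not know whether it holds for the uniform density. Faster rates than those of Theorem~\ref{thm:rate} are to be expected for smooth copulas. Both questions are left open.

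\appendix

\section{Some basic facts about copulas and patterns}
\label{app:basic}

A copula is a bivariate cdf with uniform margins on $[0,1]$. A vector with copula $C$ and continuous margins $F_1,F_2$ can be written $(F_1^{-1}(U),F_2^{-1}(V))$, with $(U,V)\sim C$. Copulas are $1$-Lipschitz on $\Rb^2$ for the $\ell_1$ norm. They form a compact set for the uniform norm, in which those with a positive polynomial density are dense (use Bernstein polynomials). See~\cite{nelsen}.

\mds

Ties have probability zero, so that $\pi_k$ is continuous by the portmanteau theorem. By exchangeability, the expectation of any function of the ranks of $k$ observations is a linear function of $\pi_k(C)$. This applies to $\pi_{k'}(C)$ for $k'\leq k$.

\mds

We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Then $d_{TV}\leq H$, and $H^2$ is subadditive over products. We use Le Cam's bound in the following form. Suppose that the target is constant under each of two priors, that its two values are at a distance $\Delta$, and that the two laws of the data are within $\delta$ in total variation. Then the minimax risk is at least $\Delta(1-\delta)/2$.

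\section{Proof of Theorem~\ref{thm:equiv}}
\label{app:equiv}

Set $\Ob_k:=\{\y\in\Rb^k:y_1<\dots<y_k\}$. Increasing maps act on $\Ob_k$ coordinatewise. In this appendix, distances between laws are total variation distances.

\begin{lem}
\label{lem:forget}
Let $\mathcal K$ be an $L^1$-compact set of probability densities on $\Ob_k$, and $\delta>0$. There is a random smooth map $\phi:\Rb\to\Rb$, with $\phi'>0$, such that the laws of $\phi(Y)$ are within $\delta$ of each other when $Y$ is independent of $\phi$ and has any density in $\mathcal K$.
\end{lem}

\begin{proof}
Markov kernels contract the total variation distance. So we may replace $\mathcal K$ by a finite net. For $k=1$, take $\phi(t)=t+a$, where $a$ is uniform on a long interval.

Let $k\geq2$, and apply the result for $k-1$ to the laws of $(Y_2,\dots,Y_k)$, with accuracy $\delta/3$. This gives a random map $\tilde\phi$. The vector $\tilde Y:=\tilde\phi(Y)$ has a density on $\Ob_k$, and the possible laws of $(\tilde Y_2,\dots,\tilde Y_k)$ are within $\delta/3$ of each other. For $M>0$, define
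$$T_M(\y):=\Big(y_1,\;\tfrac1M\log\big(e^{My_2}-e^{My_1}\big),\dots,\tfrac1M\log\big(e^{My_k}-e^{My_1}\big)\Big).$$
This map is injective. For $i\geq2$, its $i$-th coordinate is $y_i+M^{-1}\log(1-e^{-M(y_i-y_1)})$. Hence, as $M\to\infty$, $T_M$ tends to the identity together with its first derivatives, uniformly on compact subsets of $\Ob_k$. It follows that the law of $T_M(\tilde Y)$ tends to that of $\tilde Y$. Indeed, this is a change of variables for a continuous compactly supported density, and the general case follows by $L^1$ approximation. Thus, for a large $M$, the possible laws of the vector of gaps
$$G:=\big(e^{M\tilde Y_i}-e^{M\tilde Y_1}\big)_{2\leq i\leq k}$$
are within $2\delta/3$ of each other.

Now set $\phi(t):=a+\exp(M\tilde\phi(t))$, with an independent $a$ that is uniform on $[0,M']$. The vector $\phi(Y)$ is a fixed function of $(a+e^{M\tilde Y_1},G)$. The law of the latter pair is within $\EE[\min(1,e^{M\tilde Y_1}/M')]$ of the law of $(a,G)$. This is less than $\delta/6$ for a large $M'$.
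\end{proof}

We extend the lemma to deterministic vectors. Let $\phi_0(t):=\sum_{i=1}^nb_it^i$, where the $b_i$ are independent and uniform on $[1,2]$. If $0<u_1<\dots<u_n<1$, the matrix $(u_l^i)_{l,i}$ is invertible. Then $\phi_0(u)$ is uniform on a parallelepiped in $\Ob_n$, and its density is an $L^1$-continuous function of $u$.

Fix $\eta>0$. For $k\leq n$, say that $u\in\Ob_k$ is \emph{spread} if all the increments of the sequence $0,u_1,\dots,u_k,1$ are at least $\eta$. Complete such a vector with the points $1-i\eta/n$, $1\leq i\leq n-k$. All completed vectors lie in one compact subset of $\Ob_n\cap(0,1)^n$. Apply Lemma~\ref{lem:forget} to their images under $\phi_0$, and set $\Phi:=\phi\circ\phi_0$. For each $k\leq n$, we get a law $Q_k$ on $\Ob_k$ such that
\begin{equation}
d_{TV}\big(\text{law of }\Phi(u),\,Q_k\big)\leq\delta/(4n)\quad\text{for every spread }u\in\Ob_k.
\label{eq:spread}
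\end{equation}
Let $\Lambda$ be the law of the cdf whose quantile function is the restriction of $\Phi$ to $[0,1]$.

\mds

Under the mixture in~\eqref{eq:simul}, group $j$ consists of the points $(\Phi_{j,1}(U_{j,i}),\Phi_{j,2}(V_{j,i}))$, $i\leq k_j$. Here, $(U_{j,i},V_{j,i})\sim C_j$ and the $\Phi_{j,l}$ are independent copies of $\Phi$. There are $2N\leq2n$ vectors of uniform order statistics, and the law of each of them does not depend on $\Cbf$. Choose $\eta$, depending on $n$ and $\delta$ only, so that all of them are spread with probability at least $1-\delta/2$.

Condition on all the $U_{j,i}$ and $V_{j,i}$, which determine the patterns. On the previous event, \eqref{eq:spread} shows that the order statistics of the data have a joint law within $\delta/2$ of $\bigotimes_j(Q_{k_j}\otimes Q_{k_j})$. Define $K$ as follows: in each group, draw two vectors from $Q_{k_j}$, pair their coordinates according to $\sigma_j$, and list the resulting points in a uniformly random order. Since each group is exchangeable, \eqref{eq:simul} follows.

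\mds

In~\eqref{eq:minimax}, the inequality $\leq$ is clear. Conversely, given $T$, let $S$ apply $T$ to a dataset drawn from $K$. For every $\Cbf$, the risk of $S$ is at most the supremum over $\Fbf$ of the risk of $T$, plus $2\delta\sup|\ell|$. Let $\delta\to0$. $\Box$

\mds

When $k_j\leq2$ for all $j$, one may take $\Phi(t)=a+e^bq(t)$, where $q$ is the standard normal quantile function. Indeed, the logarithm of the gap is $b+\log(q(u_2)-q(u_1))$. So~\eqref{eq:spread} holds if $b$, and then $a$, are uniform on long enough intervals.

\section{Proofs of Theorem~\ref{thm:stairs} and Proposition~\ref{prop:linear}}
\label{app:stairs}

First, let us prove (i). Partition $[0,1]^p$ into $M$ equal cubes, where $M/\max(n,N)\to\infty$ so slowly that $n^k/M^{k-1}\to\infty$. The number of cubes that contain at least $k$ covariates tends to infinity in probability, uniformly over the model. It is enough to check this for a Poisson sample size with mean $n/2$. The counts are then independent Poisson variables, whose means $\lambda_c$ are eventually less than $1$ and sum to $n/2$. Our number is a sum of independent Bernoulli variables. By Jensen's inequality, its mean is at least
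$$\frac{1}{e\,k!}\sum_c\lambda_c^k\geq\frac{(n/2)^k}{e\,k!\,M^{k-1}}\longrightarrow\infty.$$

In each such cube, keep the $k$ observations with the smallest indices. Given the covariates, the vectors $(F_1(X_{i,1}|\Z_i),F_2(X_{i,2}|\Z_i))$ are iid with cdf $C$. Within a cube, the margins differ by at most $\eta_n:=(N/M)^{1/p}\to0$. So these vectors have the same pattern as the observations, unless two of their first coordinates, or two of their second coordinates, are within $\eta_n$. The latter event has probability at most $2k^2\eta_n$. Hence, there is a sequence $\eps_n\to0$ such that the empirical distribution $\hat\pi$ of the observed patterns satisfies $\PP(|\hat\pi-\pi_k(C)|>\eps_n)\to0$, uniformly over the model.

Let $\hat\kappa$ be the midpoint of the range of $\kappa$ on $\{C':|\pi_k(C')-\hat\pi|\leq\eps_n\}$, and $\hat\kappa=0$ if this set is empty. When it contains $C$, the error is at most
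$$\tfrac12\sup\big\{|\kappa(C')-\kappa(C'')|:|\pi_k(C')-\pi_k(C'')|\leq2\eps_n\big\}.$$
By compactness and continuity, this tends to $\Delta_k(\kappa)/2$. Since $\kappa$ is bounded, (i) follows. For the copula, take such a midpoint at every $(u,v)$.

\mds

Second, let us prove (ii). Here $L\to\infty$. Set $m:=\lfloor L/4\rfloor$, partition $[0,1]^p$ into $m^p$ equal cubes, and let $B_c$ be the concentric cubes of half the side. Let $\Z$ be uniform on $\bigcup_cB_c$, so that its density is $2^p$ there. Fix $\delta>0$ and draw independent cdfs $F_{c,l}$ from the distribution $\Lambda$ of Theorem~\ref{thm:equiv}. On the cube that contains $B_c$, set
$$F_l(\cdot|\z):=w_c(\z)F_{c,l}+(1-w_c(\z))F_0,\qquad w_c(\z):=\big(1-4m\operatorname{dist}_\infty(\z,B_c)\big)_+,$$
where $F_0$ is a fixed continuous cdf. The weights vanish on the faces of the partition. So these margins are $L$-Lipschitz.

Let $\pi_k(C)=\pi_k(C')$. With probability at least $1-n^{k+1}m^{-pk}=1-o(1)$, no $B_c$ contains more than $k$ covariates. Given such covariates, the data follow a grouped model in which the patterns have the same law under $C$ and $C'$. By~\eqref{eq:simul}, the two laws of the sample are within $2\delta+o(1)$ in total variation. Le Cam's bound gives (ii), for $\kappa$ and for the copula. $\Box$

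\mds

Finally, let us prove Proposition~\ref{prop:linear}. The moment $\int u^av^b\,dC$ is the probability that one observation exceeds $a$ others in the first coordinate and $b$ further ones in the second. So it is linear in $\pi_{a+b+1}(C)$. If $J$ has the stated form, then $\kappa(C)-\int P\,dC$ is constant on copulas with a density, and everywhere by continuity. The order is then finite.

Conversely, assume $\Delta_k(\kappa)=0$. Let $\mathcal V$ be the span of the products $L_a(u)L_b(v)$, $a,b\geq1$, of Legendre polynomials on $[0,1]$. At a positive polynomial copula density $c$, the derivative of $\pi_k(\cdot)(\sigma)$ in a direction $w\in\mathcal V$ is $\int\varphi_\sigma w$. The function $\varphi_\sigma$ is a sum of iterated integrals of polynomials, hence a polynomial. Choose $c$ so that the rank of the derivative of $\pi_k$ on $\mathcal V$ is maximal.

Let $w$ be in the kernel of this derivative. Take a finite-dimensional space $\mathcal V_0\subset\mathcal V$ that contains $w$ and on which the maximal rank is attained. The rank is constant near $c$ in $c+\mathcal V_0$. By the constant rank theorem, $w$ is tangent to a curve of copula densities along which $\pi_k$ is constant. Then $\kappa$ is constant along this curve too, and $\int Jw=0$. Therefore, $J-\sum_\sigma a_\sigma\varphi_\sigma$ is orthogonal to $\mathcal V$ for some coefficients $a_\sigma$, which means that it has the form $J_1(u)+J_2(v)$. For the three measures in the statement, $\partial_u\partial_vJ$ is a nonzero singular measure, and so is not a polynomial. $\Box$

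\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\subsection{Lower bounds}

We place a fast oscillation under a band-limited envelope, and show that ranks cannot detect its phase. Related cancellations occur in Uhrig's pulse sequences~\cite{yang} and in generalized trace reconstruction~\cite{rivkin}.

\begin{lem}
\label{lem:phase}
For every real $B>1$, there are two copulas $C_+$ and $C_-$, with densities bounded by $2$, such that $|(C_+-C_-)(\frac12,\frac12)|\geq1/(2\pi B)$ and, for every $k\geq1$,
$$H^2\big(\pi_k(C_+),\pi_k(C_-)\big)\leq
\begin{cases}0&\text{if }k\leq B,\\ 8\exp\big(-B^2/(2k)\big)&\text{if }k>B.\end{cases}$$
\end{lem}

\begin{proof}
Set
$$\psi(y):=\sqrt B\int_{-1/(2B)}^{1/(2B)}e^{2\pi i\xi y}\,d\xi,\qquad\text{so that}\qquad
\psi^2(y)=\int(1-B|\xi|)_+\cos(2\pi\xi y)\,d\xi.$$
Then $\psi^2$ is an even probability density, whose cdf $F$ is strictly increasing. Define
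$$c_\pm(u,v):=1\pm\sin\big(2\pi F^{-1}(u)\big)\sgn(\tfrac12-v).$$
Both factors have a zero integral on $[0,1]$. So $c_+$ and $c_-$ are the densities of two copulas $C_\pm$. Inserting a factor $e^{-\eps y}$ and letting $\eps\to0$, we obtain
$$(C_--C_+)(\tfrac12,\tfrac12)=\int_0^\infty\sin(2\pi y)\psi^2(y)\,dy
=\frac1{2\pi}\int\frac{(1-B|\xi|)_+}{1-\xi^2}\,d\xi\geq\frac1{2\pi B}\,.$$

For $\y\in\Rb^k$, draw independent variables $V_i$ with densities $1+\sin(2\pi y_i)\sgn(\frac12-v)$. Let $h_\sigma(\y)$ be the probability that the points $(y_i,V_i)$ have the pattern $\sigma$. With $\one=(1,\dots,1)$, we have $\sum_\sigma h_\sigma=1$ a.e.\ and $h_\sigma(\y+\one)=h_\sigma(\y)$. Set $\Psi(\y):=\prod_i\psi(y_i)$. A common shift by $1/2$ preserves the order of the $y_i$ and changes the sign of the sine. Therefore,
\begin{equation}
\pi_k(C_\pm)(\sigma)=\int h_\sigma(\y)\,\Psi^2(\y-t_\pm\one)\,d\y,\qquad t_+=0,\quad t_-=\tfrac12.
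\label{eq:shift}
\end{equation}

Let $\Psi_0$ be obtained from $\Psi$ by restricting its Fourier transform to $\{|\xi_1+\dots+\xi_k|\leq1/2\}$. By Plancherel's identity,
$$\|\Psi-\Psi_0\|_2^2=\PP\big(|\xi_1+\dots+\xi_k|>1/2\big),$$
where the $\xi_i$ are independent and uniform on $[-1/(2B),1/(2B)]$. This is zero if $k\leq B$. It is at most $2e^{-B^2/(2k)}$ in any case, by Hoeffding's inequality.

Write $\y=s\one+(0,w)$ with $s\in\Rb$ and $w\in\Rb^{k-1}$. For almost every $w$, the function $s\mapsto\Psi_0(s\one+(0,w))$ is square integrable, with spectrum in $[-1/2,1/2]$. By Parseval's identity on this interval,
$$\sum_{l\in\mathbb Z}\big|\Psi_0\big((s+l)\one+(0,w)\big)\big|^2$$
does not depend on $s$. Since $h_\sigma$ is $1$-periodic in $s$, the number
$\rho_\sigma:=\|\sqrt{h_\sigma}\,\Psi_0(\cdot-t\one)\|_2$
does not depend on $t$. By~\eqref{eq:shift} and the triangle inequality,
$$\sum_\sigma\Big(\sqrt{\pi_k(C_\pm)(\sigma)}-\rho_\sigma\Big)^2
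\leq\sum_\sigma\big\|\sqrt{h_\sigma}\,(\Psi-\Psi_0)(\cdot-t_\pm\one)\big\|_2^2=\|\Psi-\Psi_0\|_2^2.$$
Hence $H^2\leq4\|\Psi-\Psi_0\|_2^2$.
\end{proof}

Letting $B$ decrease to $k$ gives $\Delta_k\geq1/(2\pi k)$. For a general design, take $B=4D$. If $k_j>B$, the definition of $D$ implies $k_j\log(ej)\leq D^2$. Thus, the two laws of $(\sigma_1,\dots,\sigma_N)$ satisfy
$$H^2\leq8\sum_{j\geq1}(ej)^{-8}<0.003,$$
and their total variation distance is less than $0.06$. By Le Cam's bound and Theorem~\ref{thm:equiv}, the minimax risk at $(\frac12,\frac12)$ is at least $0.94/(16\pi D)\geq1/(60D)$. The loss is bounded here, because estimators can be truncated to $[0,1]$.

\mds

To justify Remark~\ref{rem:shift}, let the second margin be uniform. Let the first one have the density $\psi^2(\cdot-t_\pm-a_j)$ in group $j$, where the $a_j$ are independent and uniform on $\{1,\dots,M\}$. As $M\to\infty$, the total variation distance between the two datasets tends to that between their classes modulo a common integer shift of the first coordinates in each group. The Hellinger bound of Lemma~\ref{lem:phase} applies to these classes. Indeed, its proof works for every finite partition of unity $(h_\sigma)$ that is invariant under $\y\mapsto\y+\one$.

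\subsection{Upper bounds}

The symbol $\lesssim$ hides universal constants. Let $J$ be an index that attains the maximum in the definition of $D$, and $m:=\lfloor k_J/3\rfloor$. We use $3m$ observations in each of the first $J$ groups. For a small universal constant $c_1>0$, set
$$q:=\Big\lfloor c_1\min\big\{m,\sqrt{m\log(eJ)}\big\}\Big\rfloor.$$
If $q=0$, then $D$ is bounded and there is nothing to prove. Otherwise, $D\lesssim q$.

\mds

First, we approximate indicators by polynomials. The Jackson kernel is a nonnegative even trigonometric polynomial of degree at most $q$, with integral one and first absolute moment $\lesssim1/q$. For $u\in[0,1]$, convolve it with the indicator of $\{\vartheta:(1-\cos\vartheta)/2\leq u\}$. In the variable $t=(1-\cos\vartheta)/2$, the result is a polynomial $P_u$ of degree at most $q$. Convolution does not increase the variation on the circle, which is at most $2$. Thus, on $[0,1]$,
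\begin{equation}
0\leq P_u\leq1,\qquad\|P_u'\|_1\leq1,\qquad\|P_u-1_{[0,u]}\|_1\lesssim1/q.
\label{eq:jackson}
\end{equation}

Second, we express $P_u$ through order statistics. Let $U_{(1)}<\dots<U_{(m)}$ be those of $m$ uniform variables, $b_1,\dots,b_m$ their densities, and $U_{(m+1)}:=1$. The Bernstein--Durrmeyer operator is
$$\mathcal Bf:=\sum_{r=1}^m\Big(\frac1m\int_0^1fb_r\Big)b_r.$$
For $a<m$, the Legendre polynomial of degree $a$ is an eigenfunction of $\mathcal B$, with the eigenvalue~\cite{derriennic}
$$\prod_{i=1}^a\frac{m-i}{m+i}=\prod_{l\geq m}\Big(1-\frac{a(a+1)}{l(l+1)}\Big).$$
The equality is obtained by telescoping; see also~\cite{berens}. The same polynomial is an eigenfunction of $\mathcal Lf:=-(t(1-t)f')'$, with the eigenvalue $a(a+1)$. By the Bernstein and Markov inequalities in $L^1$~\cite[Chapter 8]{ditzian}, there is a universal $c_0\geq1$ such that $\|\mathcal Lf\|_1\leq c_0q^2\|f\|_1$ for all polynomials of degree at most $q$. Choose $c_1$ so that $c_0c_1^2=1/400$. On this space of polynomials, we then have
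$$\|\mathcal B^{-1}\|_{L^1\to L^1}=\Big\|\prod_{l\geq m}\Big(I-\frac{\mathcal L}{l(l+1)}\Big)^{-1}\Big\|_{L^1\to L^1}
\leq\exp\Big(\frac{2c_0q^2}m\Big)\leq(eJ)^{1/200}.$$
Set $w_r(u):=-m^{-1}\int(\mathcal B^{-1}P_u')\,b_r$ for $r\leq m$, and $w_{m+1}(u):=P_u(1)$. Then $-P_u'=\sum_{r\leq m}w_r(u)b_r$. Integrating from $t$ to $1$, and using $\sum_rb_r=m$, we get
\begin{equation}
P_u(t)=\sum_{r=1}^{m+1}w_r(u)\,\PP(t\leq U_{(r)}),\qquad\sum_{r=1}^{m+1}|w_r(u)|\leq2(eJ)^{1/200}.
\label{eq:weights}
\end{equation}

Third, we define the estimator. Split each group into three blocks of size $m$. Let $G_j(r,r')$ be the proportion of points in the third block of group $j$ that satisfy two constraints: their first coordinate is below the $r$-th smallest first coordinate of the first block, and their second coordinate is below the $r'$-th smallest second coordinate of the second block. The index $m+1$ means no constraint. With $\bar G:=J^{-1}\sum_{j\leq J}G_j$, set
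\begin{equation}
\hat C(u,v):=\sum_{r,r'=1}^{m+1}w_r(u)\,w_{r'}(v)\,\bar G(r,r').
\label{eq:estimator}
\end{equation}
This is a rank statistic, so we may assume that all margins are uniform. Averaging it over all the splits gives a linear function of the pattern counts, whose risk is not larger. By~\eqref{eq:weights} and the independence of the blocks, $\EE\hat C(u,v)=\int P_u(s)P_v(t)\,dC(s,t)$. Since $C$ has uniform margins, \eqref{eq:jackson} yields
\begin{equation}
\|\EE\hat C-C\|_\infty\lesssim1/q.
\label{eq:bias}
\end{equation}
Note that $\EE\hat C$ is a function of $\pi_{3m}(C)$. Applying~\eqref{eq:bias} to a design of $\lceil e^k\rceil$ groups of size $k$ proves $\Delta_k\lesssim1/k$.

\mds

It remains to show that
\begin{equation}
\EE\max_{r,r'}\big|\bar G(r,r')-\EE\bar G(r,r')\big|\lesssim J^{-1/50}m^{-1/2}.
\label{eq:fluct}
\end{equation}
Indeed, \eqref{eq:weights} then gives $\EE\|\hat C-\EE\hat C\|_\infty\lesssim J^{-1/100}m^{-1/2}\lesssim1/q$.

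Condition on the first two blocks of every group. Then $\bar G$ is the empirical cdf of $Jm$ independent pairs of ranks. By symmetrization and the entropy bound for the class of quadrants~\cite[Chapter 2]{vdvw}, it is within $O((Jm)^{-1/2})$, in expected uniform norm, of its conditional mean
$$\Gamma(r,r'):=\frac1J\sum_{j\leq J}C\big(U_{j,(r)},V_{j,(r')}\big).$$
Here, $U_{j,(r)}$ and $V_{j,(r')}$ are the relevant order statistics of the first two blocks.

With $t_r:=r/(m+1)$, write $U_{j,(r)}=t_r+\alpha_j(t_r)/\sqrt m$ and $V_{j,(r)}=t_r+\beta_j(t_r)/\sqrt m$. Interpolate $\alpha_j$ and $\beta_j$ linearly, with the value $0$ at $0$. Differences of uniform order statistics have beta distributions, so that $\EE|\alpha_j(t)-\alpha_j(t')|^4\lesssim|t-t'|^2$, and similarly for $\beta_j$. By Kolmogorov's criterion, the H\"older seminorms of order $1/5$ of these processes have bounded expectations.

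Let $g:=\lceil J^{1/10}\rceil$, and round the arguments of $\alpha_j$ and $\beta_j$ up to multiples of $1/g$. Since $C$ is Lipschitz, this changes $\Gamma-\EE\Gamma$ by $O(g^{-1/5}m^{-1/2})$ in expected uniform norm. For all $r$ and $r'$, the function
$$(x,y)\mapsto\sqrt m\,C\big(t_r+x/\sqrt m,\;t_{r'}+y/\sqrt m\big)$$
is $1$-Lipschitz. After rounding, $\sqrt m\max|\Gamma-\EE\Gamma|$ is therefore at most $\sum_{a,b\leq g}\mathcal W_{a,b}$. Here, $\mathcal W_{a,b}$ is the $1$-Wasserstein distance between the empirical law of the $J$ iid vectors $(\alpha_j(a/g),\beta_j(b/g))$ and their common law. For planar vectors with bounded fourth moments, $\EE\mathcal W_{a,b}\lesssim J^{-1/2}\log(1+J)\lesssim J^{-1/3}$, by~\cite[Theorem 1]{fournier}. Finally, $g^2J^{-1/3}+g^{-1/5}\lesssim J^{-1/50}$. This proves~\eqref{eq:fluct}. $\Box$

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Assume that (b) fails in some neighborhood of $f_0$. We will successively prove that
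\begin{itemize}
\item[(i)] every finite-dimensional section of the level set through $f_0$ is algebraic, of degree at most $k$;
\item[(ii)] the corresponding equations come from one continuous multilinear form $\mathcal A$;
\item[(iii)] $\mathcal A$ is invariant under infinitesimal changes of the margins;
\item[(iv)] such a form is a linear combination of pattern probabilities.
\end{itemize}
Choose $e\in E$ with $\int e=0$ and $\kappa'(f_0)[e]=1$. Set $T:=\{v\in E:\int v=0,\ \kappa'(f_0)[v]=0\}$, and identify $(x,y)\in T\times\Rb$ with $f_0+x+ye$. By the implicit function theorem in the scalar variable $y$, the level sets of $\kappa$ near $f_0$ are graphs $y=g(x,\theta)$ over a small open ball $O\subset T$. The function $g$ is continuous, and smooth on finite-dimensional sections. Write $g(x):=g(x,\kappa(f_0))$, and let $\mathcal S$ be the graph of this function. We take $O$ so small that $\mathcal S$ lies in the interior of the above neighborhood and $\kappa'\neq0$ on $\mathcal S$.

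\mds

First, let $W\subset T$ be a finite-dimensional subspace, and $\mathcal S_W$ the part of $\mathcal S$ above $W$. Suppose that no nonzero polynomial of degree at most $k$ on $W\times\Rb$ vanishes on $\mathcal S_W$. Map each point to the vector of its monomials of degrees $1$ to $k$. The image of $\mathcal S_W$ lies in no affine hyperplane, so it contains the vertices of a full-dimensional simplex. Move the corresponding points vertically to a nearby level $\theta'\neq\kappa(f_0)$. The new simplex still contains the barycenter of the old one. Since $f^{\otimes k}$ is an affine function of the monomials, this gives two measures as in (b), a contradiction. This proves (i).

A $C^\infty$ function that satisfies a nontrivial polynomial equation is analytic~\cite[Section 8.1]{bcr}. As $W\cap O$ is connected, the polynomials that vanish on $\mathcal S_W$ form a prime ideal. This ideal contains no nonzero polynomial in $x$ alone, so it has height one. It is then generated by a single polynomial $Q_W$, of degree at most $k$.

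\mds

Second, let $d\leq k$ be the largest degree of the $Q_W$, attained at $W_0$. Let $\mathcal P$ be the space of polynomials of degree at most $d$ on $W_0\times\Rb$. Choose $\dim\mathcal P-1$ points $w_i\in W_0\cap O$ such that the only solutions $R\in\mathcal P$ of the equations $R(w_i,g(w_i))=0$ are the multiples of $Q_{W_0}$. For small $v\in T$, the perturbed equations
$$R\big(w_i,g(w_i+v)\big)=0$$
still have a one-dimensional space of solutions. It is spanned by some $R_v$ that tends to $Q_{W_0}$ as $v\to0$. In particular, $R_v$ has degree $d$.

Let $W\supset W_0$. For small $v\in W$, the polynomial $(w,y)\mapsto Q_W(v+w,y)$ belongs to $\mathcal P$ and is a multiple of $R_v$. It is nonzero for some $v$, and its homogeneous part of degree $d$ does not depend on $v$. So this part is nonzero. Thus, $Q_W$ has degree $d$ and can be normalized so that its restriction to $W_0\times\Rb$ is $Q_{W_0}$. The normalized polynomials are compatible with each other, and they define a polynomial $Q$ on $T\times\Rb$. By construction,
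\begin{equation}
\text{every polynomial of degree at most $d$ that vanishes on $\mathcal S$ is a constant multiple of $Q$.}
\label{eq:unique}
\end{equation}
Moreover, $Q(v+\cdot,\cdot)=c(v)R_v$ on $W_0\times\Rb$. Comparing the parts of degree $d$ shows that $c(v)\to1$ as $v\to0$. Hence $Q$ is bounded near the origin. By homogenization and polarization, $Q(f)=\mathcal A(f,\dots,f)$ on densities, for a continuous symmetric $d$-linear form $\mathcal A$ on $E$. This proves (ii).

For $f\in\mathcal S$, the linear form $\mathcal A(f,\dots,f,\cdot)$ vanishes at $f$ and on the tangent space of $\mathcal S$ at $f$. So it is a multiple of $v\mapsto\int(\varphi_f-\int\varphi_ff)\,v$. By~\eqref{eq:unique}, no nonzero polynomial of degree at most $d-1$ vanishes on $\mathcal S$. This means that the tensors $f^{\otimes(d-1)}$, $f\in\mathcal S$, span all the symmetric tensors of order $d-1$ over $E$. Therefore,
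\begin{equation}
\text{in each of its arguments, $\mathcal A$ is the integration against an $L^1$ function.}
\label{eq:L1}
\end{equation}

Third, for $\xi\in C_c^\infty(0,1)$, set $\mathcal X_\xi v:=\partial_1\{\xi(x_1)v\}$. Transforming the first variable by the flow of $\xi$ does not change the copula. So $\mathcal X_\xi f$ is tangent to $\mathcal S$ at every $f\in\mathcal S$. Define the symmetric form
$$(\mathcal X_\xi\cdot\mathcal A)(v_1,\dots,v_d):=\sum_{i=1}^d\mathcal A(v_1,\dots,\mathcal X_\xi v_i,\dots,v_d).$$
The associated polynomial vanishes on $\mathcal S$. By~\eqref{eq:unique}, $\mathcal X_\xi\cdot\mathcal A$ is a constant multiple of $\mathcal A$. Since constants commute, $\mathcal X_\xi\cdot\mathcal A=0$ whenever $\xi$ is a commutator $\xi_1\xi_2'-\xi_2\xi_1'$. On a compact subinterval of $(0,1)$, every smooth $\xi$ agrees with a commutator: take $\xi_1=1$ and $\xi_2'=\xi$ there.

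Let $\mathcal K(s,t)$ be the Schwartz kernel of the restriction of $\mathcal A$ to compactly supported functions. Here, $s\in(0,1)^d$ gathers the first coordinates and $t\in(0,1)^d$ the second ones. We have obtained
\begin{equation}
\sum_{i=1}^d\xi(s_i)\,\partial_{s_i}\mathcal K=0\quad\text{for every smooth }\xi,
\label{eq:invariant}
\end{equation}
and the same equations hold in $t$. This is (iii).

\mds

Fourth, let us find all the distributions $\mathcal K_0$ on $(0,1)^d$ that satisfy~\eqref{eq:invariant}. The indicators of the $d!$ chambers $\{s_{\rho(1)}<\dots<s_{\rho(d)}\}$ do. Near a point with distinct coordinates, take $\xi=1$ around one coordinate and $\xi=0$ around the others. This shows that $\mathcal K_0$ is constant on each chamber. After subtracting these constants, $\mathcal K_0$ is supported by the points with at least one tie.

Suppose that this support is not empty, and choose a point in it with the largest number of distinct coordinates. Near this point, the support lies in the linear subspace $\Sigma$ defined by the same ties. The same choices of $\xi$ show that $\mathcal K_0$ is locally invariant under translations along $\Sigma$. Hence, in linear coordinates $w\in\Rb^a$ that are transverse to $\Sigma$, with $a\geq1$, it is locally a finite sum $\sum_\alpha c_\alpha\partial^\alpha\delta_0(w)$. For $\xi(s)=s$, equation~\eqref{eq:invariant} becomes
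$$\sum_\alpha(a+|\alpha|)\,c_\alpha\,\partial^\alpha\delta_0(w)=0.$$
So all the $c_\alpha$ vanish, a contradiction. The solutions are thus the linear combinations of indicators of chambers.

Applying this in $s$ and then in $t$, we see that $\mathcal K$ is a bounded function that only depends on the orderings of $s$ and $t$. The form $\mathcal A$ is the integration against $\mathcal K$ for compactly supported arguments. By~\eqref{eq:L1} and dominated convergence, this restriction can be removed one argument at a time. Thus, $Q(f)$ is the expectation of a function of the ranks of $d\leq k$ observations. This proves (iv), and (a).

\mds

It remains to prove the last assertion. Assume that (b) fails for $k=2$ at every $f_0$ with $\kappa'(f_0)\neq0$. By (a), $\tau$ is then constant on the level set of $\kappa$ near each such point. Let $f_0,f_1\in\Dc$ be any two densities with the same Kendall's tau $\tau_0\in(-1,1)$. Set
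$$\mathcal T(f,f'):=\iint\big\{\sgn(x_1-x_1')\sgn(x_2-x_2')-\tau_0\big\}f(x)f'(x')\,dx\,dx'.$$
Suppose first that $\mathcal T(f_0,f_1)\leq0$. Choose $f_*\in\Dc$ that is concentrated along a short piece of the diagonal, next to the corner $(1,1)$. Then $\mathcal T(f_*,f_*)$, $\mathcal T(f_*,f_0)$ and $\mathcal T(f_*,f_1)$ are close to $1-\tau_0>0$. The case $f_1=f_0$ shows that $\tau'$ never vanishes, since $\tau'(f_0)[f_*-f_0]=2\mathcal T(f_*,f_0)$. Hence $\kappa'$ is a multiple of $\tau'$ at every point, and $\kappa$ is constant along every smooth path on which $\tau$ is constant.

With $f_u:=(1-u)f_0+uf_1$, we have $\mathcal T(f_u,f_u)=2u(1-u)\mathcal T(f_0,f_1)\leq0$. So the quadratic equation
$$\mathcal T(f_u+\lambda f_*,\,f_u+\lambda f_*)=0$$
has a unique nonnegative root $\lambda(u)$. This root is simple, hence smooth in $u$, and it vanishes at $u=0$ and $u=1$. The path $(f_u+\lambda(u)f_*)/(1+\lambda(u))$ joins $f_0$ to $f_1$ inside $\{\tau=\tau_0\}$. If $\mathcal T(f_0,f_1)>0$, use the antidiagonal next to the corner $(0,1)$, which reverses all the signs. In both cases, $\kappa(f_0)=\kappa(f_1)$. Therefore, $\kappa$ is a function of $\tau$. $\Box$

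\end{document}
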